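# Competitive High Confidence Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bounds built on importance sampling hold in every environment, but they can need exponentially many trajectories even when the Markov property makes evaluation easy. We ask how much that property can help on a given problem. We consider MDPs with horizon $T$, time-dependent dynamics, arbitrary state spaces, and known reactive policies. Methods see observations, actions, rewards, and which trajectories are in the same state. We show that one lower confidence bound, which averages importance weights where trajectories meet, competes on every MDP with every method of this kind that is valid for all MDPs. With one behavior policy, any value that such a method certifies from $n$ trajectories, even if it was designed for the true MDP, is certified by ours to within $\epsilon$ from $\tilde O(n^2T^3+nT^2/\epsilon^2)$ trajectories. The exponent 2 is optimal. With arbitrarily many behavior policies, the optimal exponent lies between 3 and 4.

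## Introduction

This paper studies how large a lower confidence bound on a policy's expected return can be when it is computed from the trajectories of other policies. Thomas, Theocharous, and Ghavamzadeh (2015) obtained such a bound by truncating importance weighted returns. Their guarantee never uses the Markov property. It therefore holds very generally, but it can need a number of trajectories exponential in the horizon (Liu et al. 2018). A practitioner who gets a useless bound would like to know whether the data or the method is at fault.

Later work does not settle this. Sharper inequalities for a nonnegative mean (Vlassis and Thomas 2026; Ming et al. 2026) leave the importance weights unchanged. Methods that avoid the exponential cost typically assume that all relevant states are visited often (Xie, Ma, and Wang 2019; Yin and Wang 2020), or that a known class contains the value function (Feng et al. 2021). Known limits for MDPs are asymptotic (Jiang and Li 2016; Cheikhi and Russo 2023) or concern specially built instances (Jia et al. 2024). Wang (2026) gives instance-wise limits for certification from history-dependent logs. We know of no result that compares one method with all others on each MDP, at a finite sample size and with an arbitrary state space.

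We give such a comparison, for independent trajectories from known reactive policies and for dynamics that may depend on time. Our competitors see observations, actions, rewards, and which trajectories share a state. They must be valid for every MDP, but they may be designed with the true one in mind. We prove the following.

- A clipped form of marginalized importance sampling gives a valid bound on any state space (Thm. 1).
- With one behavior policy, an explicit truncated value limits what any competitor can certify from $n$ trajectories (Thm. 2). Our bound comes within $\epsilon$ of it from $\tilde O(n^2T^3+nT^2/\epsilon^2)$ trajectories (Thm. 3).
- With $K\le n$ behavior policies, $\tilde O(n^3T^2(K+T/\epsilon^2))$ trajectories in the same proportions suffice (Thm. 4).
- With one behavior policy and atomless transitions, the 2015 bound with per-decision weights already matches every valid method from $O(n/\epsilon^2)$ trajectories, at fixed confidence (Thm. 5).
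- No method achieves an exponent of $n$ below 2 for one behavior policy, or below 3 for arbitrarily many (Thm. 6).

This style of comparison comes from competitive distribution testing (Acharya et al. 2011). The role of repeated states parallels the $n^2$ support threshold that Lee and Barber (2021) found for distribution-free regression. Below we define the estimate, prove its validity, derive the limit and the comparisons, and study two kinds of problem that show what they mean.

## Preliminaries

Trajectories have $T$ steps. The state at time $t$ lies in a standard Borel space $\mathcal S_t$. These spaces are disjoint, and $\mathcal S_1=\{s_1\}$; a random start is modeled by one extra step. The action set is finite. Given $(s_t,a_t)$, an MDP $M$ draws $(r_t,s_{t+1})$. We assume $r_t\in[0,h_t]$ for known constants with $\sum_t h_t\le1$, which covers normalized discounted returns.

Each state emits an observation $o(s)$ in a fixed standard Borel space. Policies are known functions of the time and the observation. We write $\pi$ for the evaluation policy, $V$ for its value function, and $\rho=V(s_1)$. Values after time $T$ are zero. Trajectories are independent, and trajectory $i$ follows a behavior policy $b_i$ fixed in advance. We make no coverage assumption.

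The *log* lists the observations, actions, rewards, and behavior policies. It also records, for each $t$, which trajectories are in the same state. A *method* is a possibly randomized function $L$ of the log. It is *valid at level $\delta$* if $\Pr(L>\rho)\le\delta$ for every MDP. It *certifies $v$ on $M$* if $\Pr_M(L\ge v)\ge1/2$. A *competitor* is any method that is valid at level $1/4$.

Observations may be arbitrarily rich, and in the true MDP they may determine the state. A valid method may check this against the log, but it may not assume it. Remarks 3 and 5 discuss this restriction.

We repeatedly use the fact that a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

## Generating Pessimistic Estimates of $\rho$

Fix a measurable set $G$ of states, called *hubs*, with $s_1\in G$. A *segment* $\sigma=(s_j,a_j,\dots,s_t,a_t)$ starts at a hub and contains no other hub. Write $\pi(\sigma)=\prod_{l=j}^t\pi(a_l|s_l)$, and define $b_i(\sigma)$ likewise.

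Given $N$ trajectories and a threshold $\kappa>0$, set $W_{i,0}=1/N$. For a hub $g$ at time $j$, let $C(g)$ be the set of trajectories that visit it, and let $F(g)=\sum_{i\in C(g)}W_{i,j-1}$. If the current segment of trajectory $i$ at time $t$ is $\sigma$, starting at $g$, define

$$
W_{i,t}=\min\left\{\kappa,\ \frac{F(g)\,\pi(\sigma)}{\sum_{i'\in C(g)}b_{i'}(\sigma)}\right\},\qquad X=\sum_{i,t}W_{i,t}\,r_{i,t}. \tag{1}
$$

With one behavior policy $b$, we make every state a hub. Then (1) averages the weights of the trajectories that share a state, multiplies by $\pi(a|s)/b(a|s)$, and clips at $\kappa$. This takes $O(NT)$ operations once equal states are grouped.

Without clipping, this is the estimator of Xie, Ma, and Wang (2019), who also suggest bridging unobserved states by partial trajectories. The denominator in (1) is the balance heuristic of Veach and Guibas (1995). If trajectories never meet after the start, we recover per-decision importance sampling (Precup, Sutton, and Singh 2000).

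## Concentration Inequality

Averaging makes the terms of $X$ dependent, so inequalities for independent samples do not apply. We instead iterate a linear fractional map, as is classical for critical branching processes (Harris 1963).

**Lemma 1.** *Let $Z_0,\dots,Z_T$ be adapted to $(\mathcal F_t)$, with $Z_0\ge0$ constant. Suppose that, given $\mathcal F_{t-1}$, $Z_t$ is a nonnegative constant plus a finite sum of independent variables in $[0,\kappa]$. Let $x>0$.*

*(a) If $Z$ is a supermartingale and $Z_0\le z$, then $\Pr(\sqrt{Z_T}>\sqrt z+\sqrt{\kappa Tx})\le e^{-x}$.*

*(b) If $Z$ is a martingale and $Z_0=z$, then $\Pr(\sqrt{Z_T}<\sqrt z-\sqrt{\kappa Tx})\le e^{-x}$.*

*Proof.* The case $z=0$ is trivial. For $\theta<1/\kappa$, let $\psi(\theta)=\theta/(1-\kappa\theta)\ge\theta$. If $Y\in[0,\kappa]$, convexity and $e^y\le1/(1-y)$ give

$$\mathbb E e^{\theta Y}\le1+\frac{e^{\theta\kappa}-1}{\kappa}\,\mathbb EY\le e^{\psi(\theta)\mathbb EY}.$$

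Hence $\mathbb E[e^{\theta Z_t}|\mathcal F_{t-1}]\le e^{\psi(\theta)Z_{t-1}}$. This holds for positive $\theta$ in (a) and for both signs in (b). Iterating gives $\mathbb Ee^{\theta Z_T}\le\exp(\theta z/(1-\kappa T\theta))$ for $\theta<1/(\kappa T)$. Markov's inequality with $\theta=(1-\sqrt{z/y})/(\kappa T)$ bounds the tail beyond $y>0$ by $\exp(-(\sqrt y-\sqrt z)^2/(\kappa T))$. ■

**Theorem 1.** *For every MDP, fixed $G$, $\kappa>0$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\rho\ \ge\ \widehat L:=\left(\sqrt X-\sqrt{\kappa T\ln(1/\delta)}\right)_+^2. \tag{2}$$

*Proof.* For $0\le t\le T$, let $\nu_i$ be the first time after $t$ at which trajectory $i$ is at a hub, or $T+1$ if there is none. Let $\mathcal F_t$ reveal each trajectory up to its arrival at time $\nu_i$. Define

$$Z_t=\sum_i\Big(\sum_{l<\nu_i}W_{i,l}\,r_{i,l}+W_{i,\nu_i-1}V(s_{i,\nu_i})\Big). \tag{3}$$

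These weights involve only hubs at times up to $t$, so $Z_t$ is $\mathcal F_t$-measurable. Also $Z_0=\rho$ and $Z_T=X$.

In passing from $Z_{t-1}$ to $Z_t$, each hub $g$ at time $t$ has its term $F(g)V(g)$ replaced by $\sum_{i\in C(g)}Y_i$. Here $Y_i$ is the weighted reward of trajectory $i$ until its next hub, plus the weighted value of that hub. Given $\mathcal F_{t-1}$, the $Y_i$ are independent by the Markov property. They lie in $[0,\kappa]$ because $\sum_l h_l\le1$.

Let $f\ge0$ be a function of a segment $\sigma$ of given length from $g$, and of the reward and state that follow it. Changing measure gives

$$\sum_{i\in C(g)}\mathbb E_{b_i}\left[\frac{\pi(\sigma)f}{\sum_{i'\in C(g)}b_{i'}(\sigma)}\right]=\mathbb E_\pi\Big[f\,\mathbf 1\Big\{\sum_{i'\in C(g)}b_{i'}(\sigma)>0\Big\}\Big], \tag{4}$$

where the expectations start from $g$. Clipping only lowers the weights, so $\sum_{i\in C(g)}\mathbb E[Y_i|\mathcal F_{t-1}]\le F(g)V(g)$. Lemma 1(a) applies. ■

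**Remark 1:** From now on, for $\epsilon,\delta\in(0,1)$, we set

$$\ell=\ln\frac{8T}{\epsilon\delta},\qquad \kappa=\frac{\epsilon^2}{64T\ell}.$$

Then $2\sqrt{\kappa T\ell}=\epsilon/4$. In particular, $X\ge y$ with $y\le1$ implies $\widehat L\ge y-\epsilon/4$. This choice uses no knowledge of the MDP.

## What a Valid Method Can Certify

A valid method must allow for an environment that secretly remembers part of the history and then withholds reward. Such a memory is invisible unless it separates two trajectories that would otherwise have met.

A *memory* $\mu_t$ starts at a constant and is a measurable function of $(\mu_{t-1},s_{t-1},a_{t-1},s_t)$. A *stopping rule* is a measurable condition on $(s_t,\mu_t,a_t)$. Let $\rho^\circ$ be the expected return of $\pi$ when the rewards at and after the first stop are set to zero.

**Lemma 2.** *Let $p$ be the probability under $M$ that some logged trajectory stops, or that two are in the same state with different memories. Every method valid at level $\delta$ satisfies $\Pr_M(L>\rho^\circ)\le\delta+p$. In particular, if $p<1/4$, no competitor certifies more than $\rho^\circ$.*

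*Proof.* Let $M'$ have states $(s,\mu,f)$, where the flag $f$ records an earlier stop. It emits $o(s)$, moves $s$ as $M$ does, and pays nothing from the first stop on. Then $M'$ is an MDP in which $\pi$ has value $\rho^\circ$. Under the natural coupling, the two logs agree except on an event of probability $p$. Apply validity to $M'$. ■

We now choose the memory, for a single behavior policy $b$. Let $d(s)$ and $q(s)$ be the probabilities that $b$ and $\pi$ visit $s$. Fix $\Lambda,c\ge1$, and call $s$ *popular* if $d(s)\ge2T/\Lambda$. Starting from $u_0=1$, say that a trajectory *renews* at time $t$ if $s_t$ is popular and $u_{t-1}\le\Lambda q(s_t)$. Define

$$\bar u_t=\begin{cases}q(s_t)/d(s_t)&\text{if it renews,}\\ u_{t-1}&\text{otherwise,}\end{cases}\qquad u_t=\bar u_t\,\frac{\pi(a_t|s_t)}{b(a_t|s_t)}.$$

We set $u_t=\infty$ if $b(a_t|s_t)=0$ or $\bar u_t=\infty$. Thus $u_t$ is an importance weight that forgets its past at popular states, unless it arrives there unusually large. The quantity that governs certification is

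$$\rho(\Lambda,c):=\mathbb E_\pi\sum_{t=1}^T r_t\,\mathbf 1\{u_1,\dots,u_t\le c\}. \tag{5}$$

**Theorem 2.** *For every MDP, every method valid at level $\delta$ that uses $n$ trajectories from $b$ satisfies*

$$\Pr\big(L>\rho(\Lambda,c)\big)\le\delta+\frac{nT}{c}+\frac{n^2T^2}{\Lambda}.$$

*Hence no competitor certifies more than $\rho(10n^2T^2,10nT)$.*

*Proof.* Apply Lemma 2 with memory $\bar u_t$, stopping when $u_t>c$. For $t\ge j$, let

$$Q^j_t=\mathbf 1\{s_j\text{ popular or }j=1\}\ \frac{q(s_j)}{d(s_j)}\prod_{l=j}^t\frac{\pi(a_l|s_l)}{b(a_l|s_l)}.$$

Under $b$, each $Q^j$ is a nonnegative supermartingale with mean at most one, and $u_t$ always equals one of the $Q_t^j$. By the maximal inequality, a trajectory stops with probability at most $T/c$.

A change of measure gives $\mathbb E_b[Q^j_{t-1}\mathbf 1\{s_t=s\}]\le q(s)$ for $j<t$. So $\mathbb E_b[u_{t-1}\mathbf 1\{s_t=s\}]\le Tq(s)$, and Markov's inequality gives

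$$\Pr{}_b\big(s_t=s,\ u_{t-1}>\Lambda q(s)\big)\le T/\Lambda. \tag{6}$$

Two trajectories at $s$ can have different memories only if one of them does not renew. For popular $s$, this has probability at most $2d(s)T/\Lambda$ by (6). For other $s$, it has probability at most $d(s)^2\le2d(s)T/\Lambda$. Sum over the atoms $s$, using $\sum_s d(s)\le T$, and over fewer than $n^2/2$ pairs. ■

**Remark 2:** If no state after the first is popular, $u_t$ is the ordinary importance weight. Then (5) reflects the principle that sample size is governed by the weight's tail under the target distribution (Chatterjee and Diaconis 2018).

At the other extreme, suppose there are $S$ states per step, $q\le Cd$, and $\pi\le Cb$. With probability at least $1-\epsilon$, policy $\pi$ visits only states with $q(s)\ge\epsilon/(ST)$. If $\Lambda=2C^2ST^2/\epsilon$, it renews at all of them, so $\rho(\Lambda,C^2)\ge\rho-\epsilon$.

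**Remark 3:** Our limits also cover methods that read the states but do not depend on how they are named. Suppose that a state consists of an observation and a label in $[0,1]$. Consider a method that is valid for all MDPs on this space, and that certifies $v$ on a countable $M$ however its states are labeled. Attaching independent uniform labels to the distinct states in a log turns it into a method in our sense. That method certifies $v$ and is valid for all countable MDPs. This suffices, because our MDPs $M'$ then have countably many reachable states.

## Competing with Every Valid Method

### One Behavior Policy

Our bound knows neither $d$ nor $q$, so it cannot follow the renewal rule. We show that it does not need to, because equal sharing is at least as good as any other way of sharing weight. This is a form of the Rao–Blackwell argument behind conditional importance sampling (Rowland et al. 2020).

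In this subsection every state is a hub, and $\mathcal F_t$ reveals all trajectories up to their arrival at time $t+1$. A *scheme* starts from $W^\circ_{i,0}=1/N$. At time $t$ it chooses $\mathcal F_{t-1}$-measurable weights $\bar W^\circ_{i,t}\ge0$. Their sum over the visitors of each state may not exceed the corresponding sum of the $W^\circ_{i,t-1}$. It then chooses $\mathcal F_t$-measurable weights

$$0\le W^\circ_{i,t}\le\min\{\kappa,\ \bar W^\circ_{i,t}\,\pi(a_{i,t}|s_{i,t})/b(a_{i,t}|s_{i,t})\}.$$

Its estimate is $X^\circ=\sum_{i,t}W^\circ_{i,t}r_{i,t}$. A scheme may depend on the true MDP.

**Lemma 3.** *For every scheme and every concave nondecreasing $\varphi$, we have $\mathbb E\varphi(X)\ge\mathbb E\varphi(X^\circ)$.*

*Proof.* Let $X^{(t)}$ follow the scheme through time $t$ and follow (1) afterwards, so that $X^{(0)}=X$ and $X^{(T)}=X^\circ$.

Condition on $\mathcal F_{t-1}$. Let $\Psi(w)$ be the expected value of $\varphi$ of the final estimate when the scheme is used before time $t$, the weights at time $t$ are $\min\{\kappa,w_i\pi/b\}$, and (1) is used afterwards. Every later weight is a concave nondecreasing function of $w$, so $\Psi$ is concave and nondecreasing. Trajectories in the same state have exchangeable futures, so $\Psi$ is unchanged by permuting their coordinates.

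Let $A$ average coordinates within each state. Monotonicity and Jensen's inequality give

$$\mathbb E[\varphi(X^{(t)})|\mathcal F_{t-1}]\le\Psi(\bar W^\circ_t)\le\Psi(A\bar W^\circ_t)\le\Psi(AW^\circ_{t-1})=\mathbb E[\varphi(X^{(t-1)})|\mathcal F_{t-1}].$$

Take expectations and chain these inequalities over $t$. ■

**Theorem 3.** *For every MDP and all $\Lambda,c\ge1$, if we have*

$$N\ge16\max\{c/\kappa,\ T\Lambda(\ell+\ln\Lambda)\}$$

*trajectories from $b$, then $\widehat L\ge\rho(\Lambda,c)-\epsilon$ with probability at least $1-\delta$.*

*Proof.* We construct a scheme. For a popular state $s$ at time $t$, let $R(s)$ be the set of trajectories that renew there, and let $F^\circ(s)=\sum_{i\in R(s)}W^\circ_{i,t-1}$. Each $i\in R(s)$ receives

$$\bar W^\circ_{i,t}=\min\{F^\circ(s)/|R(s)|,\ 16\bar u_{i,t}/N\}.$$

We call the second term the *cap*. Trajectories that do not renew keep their weights. Then set $W^\circ_{i,t}=\bar W^\circ_{i,t}(\pi/b)\mathbf 1\{u_{i,t}\le c\}$. By induction, $W^\circ_{i,t}\le16u_{i,t}/N$. Hence $W^\circ_{i,t}\le16c/N\le\kappa$, as a scheme requires.

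*Step 1: no trajectory contributes much to one state.* Fix a popular $s$ at time $t$. For $j\le t$, let $H_j(z,u)$ be the probability under $\pi$ of renewing at $s$, after arriving at $z$ at time $j$ with $u_{j-1}=u$. We claim that, for finite $u$,

$$uH_j(z,u)\le\Lambda q(s). \tag{7}$$

If the trajectory renews at $z$, then $u\le\Lambda q(z)$ and $q(z)H_j(z,u)\le q(s)$, which gives (7). If it does not and $j=t$, then $H_j=0$. Otherwise, since an infinite weight never renews,

$$uH_j(z,u)=\mathbb E_b[u_jH_{j+1}(s_{j+1},u_j)],$$

and (7) follows by backward induction.

*Step 2: the caps rarely bind.* For $0\le j<t$, let $Z_j=\sum_iW^\circ_{i,j}H_{j+1}(s_{i,j+1},u_{i,j})$. Then $Z_0\le q(s)$ and $Z_{t-1}=F^\circ(s)$. Trajectories that renew at the same state have the same value of $H$, so sharing does not increase the sum. Thus $Z$ is a supermartingale.

Its terms are conditionally independent, and by (7) each is at most $16\Lambda q(s)/N$. Lemma 1(a) gives

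$$\Pr\big(F^\circ(s)>4q(s)\big)\le e^{-N/(16T\Lambda)}.$$

(If $q(s)=0$, then $F^\circ(s)=0$ almost surely.)

By (6), $|R(s)|$ is binomial with success probability at least $d(s)/2\ge T/\Lambda$. It is therefore below $Nd(s)/4$ with probability at most $e^{-NT/(8\Lambda)}$. Outside these two events, $F^\circ(s)/|R(s)|\le16q(s)/(Nd(s))$, so the cap at $s$ does not bind. There are at most $\Lambda/2$ popular states. Hence some cap binds with probability at most $\Lambda e^{-N/(16T\Lambda)}\le e^{-\ell}$.

*Step 3: the estimate is large.* Let $U_j(z,u)$ be the expected reward that $\pi$ collects before its next stop, after arriving at $z$ at time $j$ with $u_{j-1}=u$. Consider

$$\sum_i\Big(\sum_{l\le j}W^\circ_{i,l}r_{i,l}+W^\circ_{i,j}U_{j+1}(s_{i,j+1},u_{i,j})\Big),\qquad 0\le j\le T.$$

This process starts at $\rho(\Lambda,c)$ and ends at $X^\circ$. Uncapped sharing preserves it, since trajectories that renew together have the same $U$. Each transition preserves its mean, since actions that $b$ never takes cause a stop. A binding cap at time $j$ removes a nonnegative $\mathcal F_{j-1}$-measurable amount. Adding these amounts back gives a martingale as in Lemma 1(b).

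Let $y=\rho(\Lambda,c)-\epsilon/4$. Lemma 1(b) and Step 2 give $\Pr(X^\circ<y)\le2e^{-\ell}$. By Lemma 3,

$$\mathbb E(y-X)_+\le\mathbb E(y-X^\circ)_+\le2e^{-\ell}.$$

Therefore $\Pr(X<y-\epsilon/2)\le4e^{-\ell}/\epsilon\le\delta$, and Remark 1 completes the proof. ■

Thms. 1–3 combine to give our main result.

**Corollary 1.** *Suppose that some competitor certifies $v$ on $M$ from $n$ trajectories of one behavior policy. There is a universal constant $C$ such that, from any*

$$N\ge C\left(n^2T^3\ln\frac{2nT}{\epsilon\delta}+\frac{nT^2}{\epsilon^2}\ln\frac{2T}{\epsilon\delta}\right)$$

*trajectories, $v-\epsilon\le\widehat L\le\rho$ with probability at least $1-2\delta$.*

The bound $\widehat L$ does not depend on $n$, $M$, or the competitor. Thms. 2 and 3 also characterize feasibility. Up to the slack $\epsilon$, a value can be certified from polynomially many trajectories exactly when (5) reaches it for some polynomial $\Lambda$ and $c$.

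**Remark 4:** The square is needed only against fragile competitors. Suppose that a competitor still certifies $v$ when an adversary, who sees the trajectories, may alter the reported meetings within any finite set $B$ of states with $\sum_{s\in B}q(s)\le\eta$.

In the proof of Thm. 2, let $B$ contain the states at which memories conflict. Each state belongs to $B$ with probability at most $2nT/\Lambda$, so $\mathbb E\sum_{s\in B}q(s)\le2nT^2/\Lambda$. With $\Lambda=20nT^2/\eta$ and $c=10nT$, the adversary can produce the log of $M'$ with probability at least $4/5$. Hence $v\le\rho(\Lambda,c)$, and Thm. 3 needs only $\tilde O(nT^3/\eta+nT^2/\epsilon^2)$ trajectories.

### Several Behavior Policies

Now let $b_1,\dots,b_K$ denote the distinct behavior policies. A *design* takes $n_k\ge1$ trajectories from $b_k$, with $\sum_kn_k=n$. Following Thomas, Theocharous, and Ghavamzadeh (2015), we split our data into $\mathcal D_{\rm pre}$ and $\mathcal D_{\rm post}$. These consist of $m_0$ and $m$ independent copies of the design, where

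$$m_0=\left\lceil8nT\ln\frac{32n^2T^2}{\delta}\right\rceil,\quad\Gamma=m_0nT,\quad\lambda=8\ln\frac{4K\Gamma}{\delta},\quad m=\left\lceil\Gamma\max\left\{16K\lambda,\frac{128}{\kappa}\right\}\right\rceil.$$

The hubs are the states visited in $\mathcal D_{\rm pre}$, so $|G|\le\Gamma$. We compute (2) from $\mathcal D_{\rm post}$. It is valid by Thm. 1, conditionally on $\mathcal D_{\rm pre}$.

**Theorem 4.** *If some competitor certifies $v$ on $M$ from one copy of the design, then $\widehat L\ge v-\epsilon$ with probability at least $1-\delta$. The number of trajectories used is $\tilde O(n^3T^2(K+T/\epsilon^2))$.*

*Proof.* Let $e_k(s)$ be the expected number of visits to $s$ by policy $k$ in one copy, and let $e=\sum_ke_k$. At most $8n^2T^2$ states have $e(s)\ge1/(8nT)$. Each is missed by $\mathcal D_{\rm pre}$ with probability at most $\exp(-m_0e(s))$. So $G$ contains them all with probability at least $1-\delta/4$. Fix such a $G$.

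Call $k$ *rare* at a hub $g$ if $me_k(g)<\lambda$. For a segment $\sigma$ from $g$, let $D(\sigma)=\sum_ke_k(g)b_k(\sigma)$, summed over the $k$ that are not rare at $g$. Call $\sigma$ *thin* if $\pi(\sigma)>16\Gamma D(\sigma)$. Apply Lemma 2, remembering the path since the last hub and stopping on completion of a thin segment. In one copy of the design:

1. Two trajectories meet outside $G$ with probability at most $\frac12\sum_{s\notin G}e(s)^2\le1/16$.
2. Some policy visits a hub at which it is rare with probability at most $K\Gamma\lambda/m\le1/16$.
3. For each $g$, the expected number of trajectories of non-rare policies that complete a thin segment from $g$ is at most $1/(16\Gamma)$. Indeed, $D<\pi/(16\Gamma)$ on the minimal thin segments, and these are disjoint events under $\pi$.

Thus $p\le3/16$, and $v\le\rho^\circ$.

Define $W^\circ$, $F^\circ$, and $X^\circ$ by (1), except that the weight is zero whenever the current segment has a thin prefix, including itself. By induction $W^\circ\le W$, so $X^\circ\le X$. Form (3) with these weights, replacing $V$ by the expected reward before a stop. This process starts at $\rho^\circ$ and, by (4), is a supermartingale.

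Call $g$ *sound* if $F^\circ(g)\le4$ and $C(g)$ contains at least $me_k(g)/2$ trajectories of each non-rare policy $k$. At a sound hub, every non-thin segment satisfies

$$\sum_{i\in C(g)}b_i(\sigma)\ge\frac{mD(\sigma)}2\ge\frac{m\,\pi(\sigma)}{32\Gamma},$$

where $b_i$ is the policy of trajectory $i$. Its unclipped weight is therefore at most $128\Gamma/m\le\kappa$. By (4), the process loses no mean at sound hubs. Adding back its predictable losses at the other hubs gives a martingale as in Lemma 1(b). So, except with probability $e^{-\ell}$, either $X^\circ\ge\rho^\circ-\epsilon/4$ or some hub is unsound.

Some count is too small with probability at most $K\Gamma e^{-\lambda/8}=\delta/4$. To bound the flows, apply Thm. 1 at level $e^{-\ell}$ to the artificial reward $\mathbf 1\{s_t\in G\}$, paid at time $t-1$. Its value is at most one, and its estimate is the sum of $F(g)$ over the hubs at time $t$. Hence all $F^\circ(g)\le F(g)\le4$, except with probability $Te^{-\ell}$.

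The failure probabilities total less than $\delta$, and Remark 1 completes the proof. ■

## Case Studies

### Continuous States

When transitions have no atoms, we can drop our restriction on what a method sees. Consider one behavior policy. Here $u_t$ is the ordinary importance weight, and we write $\rho(c)$ for (5).

**Theorem 5.** *Suppose that every next-state distribution of $M$ is atomless. Let $L$ be any function of $n$ full trajectories, states included, that is valid at level $1/4$ for all MDPs on the state spaces of $M$. If $L$ certifies $v$ on $M$, then $v\le\rho(5n)$. The bound of Thomas, Theocharous, and Ghavamzadeh (2015), with per-decision weights and threshold $5n$, is then at least $v-\epsilon$ with probability at least $1-\delta$, from $O(n\epsilon^{-2}\ln(2/\delta))$ trajectories.*

*Proof.* We adapt the resampling construction of Barber (2020). Let $c=5n$, and grow a tree from $s_1$. For each node and action, draw $J$ independent pairs of a reward and a next state from $M$. The states drawn are almost surely distinct, so each node determines its history.

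Let $M_J$ choose uniformly among these draws, paying zero from the first time that $u_t>c$. Define it arbitrarily off the tree. Its value has mean $\rho(c)$. For each first action, it averages $J$ independent bounded subtree values, so it converges in probability to $\rho(c)$.

With probability at least $1-n^2/J$, the $n$ trajectories choose distinct first draws. Averaged over the tree, they are then independent trajectories of $M$, apart from the withheld rewards. The maximal inequality shows that a reward is withheld with probability at most $n/c$. Validity for $M_J$, as $J\to\infty$, gives $\Pr_M(L>\rho(c))\le1/4+1/5<1/2$. Hence $v\le\rho(c)$.

For the last claim, let $Y=\min\{c,\sum_tu_tr_t\}$. Then $Y\ge\sum_tu_tr_t\mathbf 1\{u_1,\dots,u_t\le c\}$, so $\rho(c)\le\mathbb E_bY\le1$. The 2015 bound, which builds on Maurer and Pontil (2009), is

$$\bar Y-\frac{7c\ln(2/\delta)}{3(N-1)}-\sqrt{\frac{2\widehat V\ln(2/\delta)}N},$$

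where $\bar Y$ and $\widehat V\le2c\bar Y$ are the sample mean and variance. Let $N$ be a large constant times $c\,\epsilon^{-2}\ln(2/\delta)$. Bernstein's inequality gives $|\bar Y-\mathbb EY|\le\epsilon/2$ with probability at least $1-\delta$. On that event, both subtracted terms are at most $\epsilon/4$. ■

This holds however smooth the true dynamics are. A method can escape the limit only by assuming something more about the environment.

### Marketing with Many Users

We now show that the exponents cannot be lowered to one. In both problems below, a trajectory begins with one of $S$ users, and each user has hidden parameters. A method that is told the parameters can check them once a few users have appeared twice. A method that is not told must learn them.

**Theorem 6.** *Fix an integer $j\ge2$, and let $S$ be large. Each part concerns a family of fully observed MDPs of value one that share their policies.*

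*(a) There is a family with one behavior policy and $T=O_j(\log S)$. On each member, some competitor certifies $1/2$ from $O(T\sqrt S)$ trajectories. No single competitor certifies a positive value on all members from at most $S^{1-1/j}/4$ trajectories.*

*(b) There is a family with $K+1$ behavior policies, $K=\lceil\sqrt S\rceil$, and $T=3$. On each member, some competitor certifies $1-2^{-j-1}$ from a common design of $O_j(\sqrt S\log S)$ trajectories. No single competitor certifies more than $1-2^{-j}$ on all members from at most $(KS)^{1-1/j}/4$ trajectories in the same proportions.*

The proof is in the appendix. Since $j$ is arbitrary, no guarantee of the form $N=n^\alpha\,\mathrm{poly}(T,1/\epsilon)$ holds with $\alpha<2$ for one behavior policy. None holds with $\alpha<3$ for arbitrarily many.

**Remark 5:** Some restriction on competitors is unavoidable. If methods need only be valid for fully observed MDPs, then $O(T)$ trajectories suffice for each member of family (a), while the lower bound remains true. No polynomial comparison is then possible.

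## Conclusion and Future Work

We have shown that, among methods that see observations and meetings, averaging and clipping importance weights is competitive on every MDP with time-dependent dynamics. With one behavior policy the price is quadratic in the sample size, and no method pays a smaller power. If our bound fails to certify a value from a large log, then, up to the slack $\epsilon$ and the stated probability, no such method can certify it from roughly the square root of that many trajectories.

Several questions remain. For many behavior policies we have only placed the exponent between 3 and 4. We have not optimized the constants or the powers of $T$, and we report no experiments. Our comparisons do not cover adaptively chosen behavior policies, or competitors that may assume the same dynamics when a state recurs at a different time.

## Appendix

In this appendix we prove Thm. 6 and Remark 5. Observations lie in $\{\text{start}\}\cup([S]\times\{0,1\})$. Every policy plays action 0 at time 1, which leads to $(x,0)$ for a uniformly random user $x$. Reward is paid only at time $T$.

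For a given member $M$ of a family, a set of trajectories *passes* if two conditions hold:

- Each trajectory's observations and rewards are possible in $M$, given its actions.
- Equal observations at equal times come from equal states.

Logs from $M$ always pass. Like the tester of Goldreich and Ron (2000), this check relies on collisions.

Consider independent, identically distributed trajectories from an arbitrary MDP $M'$. Call a value of the second observation *bad* if two independent trajectories, conditioned on having that value, fail with probability at least $\beta$. Call it *good* otherwise. Good values have the form $(x,0)$.

**Lemma 4.** *If the bad values have total probability at least $\gamma$, then $O(\sqrt S/(\beta\gamma))$ trajectories pass with probability at most $1/4$.*

*Proof.* There are at most $S'=2S+1$ values. A group of $\lceil16\sqrt{S'}/\gamma\rceil$ trajectories has at least $8\sqrt{S'}$ with bad values, except with probability $e^{-2}$. The uniform distribution maximizes the chance that $J$ draws are distinct, so that chance is at most $e^{-J(J-1)/(2S')}$. Hence two trajectories in the group share a bad value with probability at least $1/2$, and the group fails with probability at least $\beta/2$. Use $\lceil3/\beta\rceil$ groups. ■

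### Proof of Theorem 6(a)

Let $T=2+\lceil2^j\ln(8S)\rceil$. From time 2 on, $b$ is uniform on $\{0,1\}$ and $\pi$ plays 0. For $2\le t<T$, action $a$ moves $(x,y)$ to $(x,y\oplus\xi_{t,x,a})$, where the bits $\xi$ index the family. The final reward is one if $y=\bigoplus_t\xi_{t,x,0}$, and zero otherwise. Let $\bar M$ reverse this reward, so that its value is zero.

*Lower bound.* Draw $\xi$ uniformly. Some user appears $j$ or more times with probability at most $N^j/(j!\,S^{j-1})\le1/32$. Otherwise, except with probability $S(1-2^{-j})^{T-2}\le1/8$, every user $x$ has a time $t\in[2,T-1]$ at which none of its trajectories plays 0.

Flipping $\xi_{t,x,0}$ at one such time for each $x$ preserves the law of $\xi$, and it turns the log of $M$ into that of $\bar M$. By validity for $\bar M$, the average of $\Pr_M(L>0)$ is at most $1/4+1/32+1/8<1/2$.

*Upper bound.* Output $1/2$ if the log passes, and zero otherwise. Let $\beta=1/(100T)$. Condition on a good second observation in $M'$, and let $o_t^*$ be the observations that $\pi$ would then produce in $M$.

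In $M$, uniform actions produce $o^*_t$ with probability at least $1/2$. This is because the discrepancy in the bit is either identically zero or uniform. So in $M'$, observation $o_t^*$ has probability $p_t\ge1/2-\beta$ under $b$.

Let $z_t$ be the likeliest state that emits $o_t^*$, and let $p_t^*$ be its probability. Two trajectories emit $o_t^*$ from different states with probability at least $p_t(p_t-p_t^*)$, and this is less than $\beta$. Hence $p_t-p_t^*<3\beta$ and $p_t^*\ge2/5$.

The event $\{s_t=z_t,\ a_t=0\}$ therefore has probability at least $1/5$. If it is not followed by $z_{t+1}$, then either the trajectory is impossible in $M$, or it emits $o^*_{t+1}$ from another state. These events have total probability at most $4\beta$. So action 0 leads from $z_t$ to $z_{t+1}$ with probability at least $1-20\beta$. Similarly, it earns reward one at $z_T$ with probability at least $1-5\beta$. Also $p_2^*\ge1-3\beta$.

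Thus the conditional value of $\pi$ is at least $1-20\beta T=4/5$. If $M'$ has value below $1/2$, the bad values must have probability above $3/8$, and Lemma 4 proves validity.

For Remark 5, suppose that $M'$ is fully observed. A pair can then fail only because one of its members is impossible in $M$. If the value is below $1/2$, each trajectory is therefore impossible with probability at least $3\beta/16$, so $O(T)$ trajectories suffice. The lower bound used only fully observed MDPs. ■

### Proof of Theorem 6(b)

The family is indexed by vectors $\xi_{x,k}\in\{0,1\}^j$ of odd weight, for $x\in[S]$ and $k\in[K]$.

At time 2, $\pi$ and $b_0$ play action 0, which leads to $(x,1)$. For $k\ge1$, policy $b_k$ plays $(k,a)$ with $a$ uniform in $[j]$, which leads to $(x,\xi_{x,k}(a))$.

At time 3, each $b_k$, including $b_0$, plays $k$, while $\pi$ plays a uniform $k\in[K]$. The reward is one if the state is $(x,1)$ and the action lies in $[K]$, and zero otherwise. Actions not mentioned leave the observation unchanged.

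*Upper bound.* Let $\gamma=2^{-j-1}$ and $\beta=\gamma/(8j)$. First suppose that each trajectory's policy is drawn independently: $b_0$ with probability $1/2$, and otherwise a uniform $b_k$ with $k\ge1$. Output $1-\gamma$ if the log passes, and zero otherwise.

Fix a good value $(x,0)$ in $M'$, and for each $k$ choose $a_k$ with $\xi_{x,k}(a_k)=1$. With probability $1/(4j)$, the first trajectory of a pair follows $b_0$ and the second plays $(k,a_k)$ for some $k$. Given this event, $k$ is uniform and the pair fails with probability less than $4j\beta=\gamma/2$.

If the pair passes, both trajectories are in the same state at time 3, and the second earns reward one there with action $k$. The first trajectory's states have the law that $\pi$ induces, and they are independent of $k$. So the conditional value of $\pi$ is at least $1-\gamma/2$. A value below $1-\gamma$ therefore forces the bad values to have probability above $\gamma/2$. By Lemma 4, $n'=O_j(\sqrt S)$ trajectories give validity.

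To obtain a fixed design, take $n'$ trajectories from $b_0$ and $O_j(\log S)$ from each other policy. Simulate the random choice of policies, and output zero if the supply runs out. Each $b_k$ with $k\ge1$ is requested $O_j(1)$ times on average. By a Chernoff bound, the supply suffices with probability at least $1/2$.

*Lower bound.* Draw the $\xi_{x,k}$ independently and uniformly among vectors of odd weight. Let $\bar M$ draw them among vectors of even weight instead, and let it pay zero for action $k$ at $(x,1)$ whenever $\xi_{x,k}=0$. That reward is never logged, because $b_k$ then never reaches $(x,1)$.

Any $j-1$ coordinates of $\xi_{x,k}$ are uniform under both laws. The two logs can therefore be coupled to agree unless some pair $(x,k)$ occurs at least $j$ times. Each $b_k$ with $k\ge1$ supplies at most $N/K$ trajectories, so this has probability at most $N^j/(j!\,(KS)^{j-1})\le1/32$.

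Each even-weight vector is zero with probability $2^{1-j}$. For large $S$, the value of $\bar M$ is thus at most $1-2^{-j}$ with probability at least $7/8$. Hence the average of $\Pr_M(L>1-2^{-j})$ is at most $1/4+1/8+1/32<1/2$. ■
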